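# Paying Only for Look-Alikes: Instance-Optimal Family-Wise Admission for Registries of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A registry that tests $m$ submissions sequentially, and may admit a useless one only with probability $\alpha$, ordinarily spends $\log(m/\alpha)/K_{\inf}$ samples on each helpful submission. Here $K_{\inf}$ is the divergence from its score law to the closest null. We determine how much of this cost is necessary. For composite hypotheses in an exponential family, a helpful law $P$ needs, to first order, the number $n$ that solves

$$e^{-nK_{\inf}(P)}+\sum_U e^{-n\,\mathrm{KL}(P\|U)}=\alpha ,$$

where $U$ runs over the laws of the useless submissions. One online gate attains this without knowing $m$ or any of the laws. It is valid under arbitrary dependence between exams and needs no author identities. On submissions drawn from a population no valid gate does better, even one that knows the population and interleaves its exams. Applied to both kinds of error, the result gives the optimal sample size of sequential multiple testing with composite hypotheses, including when $\log m$ is comparable with or larger than $\log(1/\alpha)$. The gate occasionally continues an exam past its decision, and we show that a hard cap on exam length can put the optimum out of reach. A first-order version holds for arbitrary bounded scores.

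## 1 Introduction

A skill registry examines a stream of submitted versions and lists those that help. Chettupalli and Dingari (2026) priced the protection of such a registry against resubmission. If exams are fixed in advance and the helpful version is equally likely to be any of $m$ attempts, it needs about $\log(m/\alpha)/K_{\inf}$ hidden variants, the Bonferroni cost. Their bound leaves open gates that use evidence from other exams. Their family-wise guarantee also relies on linking versions into lineages, which an author with several identities can evade.

Both issues lead to a basic question in sequential analysis. When there are many composite hypotheses, how many samples does family-wise control require? Bonferroni charges every useless version as though it had the null law hardest to tell from the candidate. Most useless versions do not have that law. But the gate does not know their laws, and an adversary may mix a few dangerous versions among many harmless ones.

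**Findings.**

1. **The multiplicity correction is a sum over look-alikes** (Theorems 2 and 3). A useless law $U$ imitates $n$ scores from $P$ with probability about $e^{-n\mathrm{KL}(P\|U)}$. The optimal exam ends when these terms, plus one term for the closest null, sum to $\alpha$. The upper bound has a remainder of order $\sqrt n+\log\log m$.

2. **Robustness is free to first order** (Theorems 1 and 3). Our gate works online and covers every version the registry ever sees. It tolerates adaptive authors on fresh variants, and arbitrary dependence between exams of versions fixed in advance. The matching lower bound holds for offline gates that know the population and assume independence.

3. **Large-scale sequential multiple testing has a sharp instance complexity** (Corollary 4). With both family-wise error rates controlled, one procedure minimizes the expected sample size of helpful and useless versions simultaneously.

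4. **Oversampling can be necessary** (Proposition 5). Under a hard cap, an author can conceal dangerous versions in numbers governed by $\sqrt m$. In a Gaussian example, Bonferroni needs $8\log(1/\alpha)$ variants, the optimum is $2\log(1/\alpha)$, and any workable cap is at least $2.5\log(1/\alpha)$.

5. **The first-order answer extends to nonparametric scores** (Theorem 6).

**Contributions.** We give (i) a gate that spends alpha separately on each null law, guided by random audits, (ii) a finite-sample bound on its cost for every configuration of useless and helpful laws, and (iii) a matching lower bound over all gates.

**What is not claimed.** Validity requires i.i.d. scores within an exam. The design of Chettupalli and Dingari provides this, but it is stronger than their conditional-mean null. The constants are not tuned for practice, and we report no experiments.

## 2 Related work

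**Sequential multiple testing.** One test at level $\alpha$ needs about $\log(1/\alpha)/K_{\inf}$ samples (Agrawal et al., 2025). For several streams, Song and Fellouris (2017, 2019) and Xing and Fellouris (2023) prove first-order optimality, and Liu and Song (2026) prove second-order optimality. They hold the number of streams fixed as the error levels vanish, so multiplicity does not enter the leading term. Malloy and Nowak (2014) and He and Bartroff (2021) let the number of streams grow, for simple hypotheses. With a simple null, all useless versions look the same and the question studied here does not arise.

**Instance-dependent union bounds.** The closest earlier idea is due to Simchowitz et al. (2017) and, independently, Chen et al. (2017). In Gaussian best-arm identification, the best arm must be sampled at least a constant times $\max_j\Delta_j^{-2}\log(j/\alpha)$ times, where $\Delta_j$ is its gap to the $j$th best arm. Simchowitz et al. interpret this as an instance-dependent union bound. Our formula has the same character. We obtain its exact leading constant, for testing general composite hypotheses, together with a procedure that attains it.

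**Conservative nulls.** Discarding large $p$-values improves on Bonferroni when nulls lie inside the null set (Zhao et al., 2019; Tian and Ramdas, 2021). So does first bounding the nuisance parameters (Romano et al., 2014; Zrnic and Fithian, 2024). These methods work from the samples already collected. Proposition 5 shows that no method with one common sample size reaches our optimum in general.

**Tools.** The test statistic is a mixture likelihood ratio (Robbins, 1970; Wasserman et al., 2020). Inspecting a random fraction of a stream to guard against a change in quality goes back to Dodge (1943). The concealment argument uses the second-moment bound for sparse mixtures (Ingster, 1997).

## 3 The admission problem

**Exams.** Versions arrive one at a time, from any authors. Version $t$ has a parameter $\theta_t\in\Theta$ and yields scores $X_{t,1},X_{t,2},\dots$, one per variant. The score laws form a minimal exponential family on $\mathbb R^d$ with densities
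$$p_\theta(x)=\exp\{\theta\cdot x-\psi(\theta)\}.$$
The set $\Theta$ is compact and convex, has nonempty interior, and lies in the interior of the natural parameter space. Two disjoint nonempty compact subsets, $\Theta_0$ and $\Theta_1$, contain the *useless* and the *helpful* laws. They need no further structure.

Gaussian scores with a bounded mean are one example. Another is paired pass/fail differences whose three probabilities are bounded below, with lift at most zero on $\Theta_0$ and at least a margin on $\Theta_1$.

**Assumption 1.** For each $t$, conditional on $\theta_1,\dots,\theta_t$, the scores of version $t$ are i.i.d. with density $p_{\theta_t}$.

This covers authors who choose each version after reading the whole record, provided its variants are fresh. It also covers versions fixed in advance and examined on shared variants or shared baseline runs, whatever dependence that creates.

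**Requirement.** A gate is *valid at level* $\alpha\in(0,1/2]$ if the probability that it ever admits a useless version is at most $\alpha$. This bounds both the false discovery rate and the error within every lineage, without linking any submissions.

**The look-alike time.** Write $\mathrm{KL}(\theta,\vartheta)$ for the divergence from $p_\theta$ to $p_\vartheta$, and $K_{\inf}(\theta)=\min_{\vartheta\in\Theta_0}\mathrm{KL}(\theta,\vartheta)$. For $\theta\in\Theta_1$ and a finite measure $\nu$ on $\Theta_0$, which counts useless versions, put

$$Z(n)=e^{-nK_{\inf}(\theta)}+\int e^{-n\,\mathrm{KL}(\theta,\vartheta)}\,\nu(d\vartheta).\tag{1}$$

The *look-alike time* $n^*(\theta,\nu)$ is the solution of $Z(n)=\alpha$. Let $\kappa>0$ and $\bar\kappa$ be the minimum and maximum of $\mathrm{KL}$ on $\Theta_1\times\Theta_0$. With $\ell=\log\{(1+\nu(\Theta_0))/\alpha\}$,

$$\ell/\bar\kappa\le n^*\le \ell/\kappa,\qquad Z(n+x)\le e^{-\kappa x}Z(n)\quad(x\ge0).\tag{2}$$

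We write $p_\theta^n$ for the likelihood of a version's first $n$ scores. Positive constants $c,C$ may change between lines. They depend only on the model and on the audit budget $\rho$ introduced next.

## 4 A gate that spends alpha by score law

### 4.1 Random audits

Exam $t$ belongs to *epoch* $s_t=\lceil\log(t/\alpha)\rceil$. Let $A_s=\lceil as^3\rceil$. Let $\hat\theta_t\in\Theta$ be a point whose mean $\nabla\psi(\hat\theta_t)$ is closest to the average of the first $A_{s_t}$ scores of version $t$. The constant $a$ is chosen so that

$$\Pr\bigl(\|\hat\theta_t-\theta_t\|>1/s_t\bigr)\le e^{-4s_t}.\tag{3}$$

Appendix A shows that this is possible.

Fix $\rho\in(0,1]$. After exam $t$, the gate tosses a fresh coin. With probability $\pi_{s_t}=\rho/A_{s_t}$ it *audits* the version: it draws any scores still needed and records $\hat\theta_t$. Audits cost at most $\rho$ variants per exam in expectation, and their results may be published. For each null law $\vartheta\in\Theta_0$, the gate counts the earlier audits that resemble it:

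$$R_t(\vartheta)=\#\{k<t:\ k\text{ was audited and }\|\hat\theta_k-\vartheta\|\le 2/s_k\}.$$

### 4.2 The test

For each $s$, fix a partition of $\Theta_0$ into $G_s\le Cs^d$ cells of diameter at most $1/s$, and set

$$h_s=\frac{3(4s+\log G_s)}{\pi_s},\qquad b_s=2s(s+1)^2G_sh_s .$$

Thus $b_s$ is bounded by a polynomial in $s$. Let $M_n$ be the average of $p_\vartheta^n$ over the uniform law on $\Theta$. Version $t$ is admitted at the first time $n=\tau_t$ at which

$$\frac{M_n}{p_\vartheta^n}\ \ge\ \frac{b_{s_t}\{1+R_t(\vartheta)\}}{\alpha}\qquad\text{for every }\vartheta\in\Theta_0.\tag{4}$$

Any futility rule may end the exam earlier without admission. The rule does not use $\Theta_1$ or the number of versions still to come.

In effect, versions with nearly the same score law form a lineage, and each such lineage has its own error budget. A null law that has been tried often faces a high threshold. One that has not been seen faces almost the threshold of a single test.

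**Theorem 1 (Validity).** Under Assumption 1, with any futility rule, the gate is valid at level $\alpha$.

## 5 The price of family-wise admission

All proofs are in Appendix A.

**Theorem 2 (Cost of an exam).** Fix $\theta_1,\dots,\theta_{t-1}\in\Theta_0\cup\Theta_1$ and $\theta_t\in\Theta_1$. Let $\nu_t=\sum_{k<t:\,\theta_k\in\Theta_0}\delta_{\theta_k}$ and $n^*=n^*(\theta_t,\nu_t)$. Under any dependence between exams,

$$\mathbb E\,\tau_t\ \le\ n^*+C\sqrt{n^*}+C\log\log(3t).$$

Since $Z(n)\le te^{-nK_{\inf}}$, the look-alike time never exceeds the Bonferroni time $\log(t/\alpha)/K_{\inf}$. It can be much smaller even when every useless version has lift exactly zero.

For example, let a helpful version win a paired comparison with probability $0.25$ and lose with probability $0.10$. Let each useless version win and lose with probability $0.02$. Then $K_{\inf}\approx0.033$, while the divergence to the useless law is about $0.54$. With $t=10^4$ and $\alpha=0.05$, the two leading terms are about 368 and 90 variants.

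**Setting for the lower bound.** Now $\theta_1,\dots,\theta_m$ are i.i.d. from a *population* $\mu$ on $\Theta_0\cup\Theta_1$, and the streams are independent given these parameters. A *general gate* may know $m$ and $\mu$, randomize, interleave exams and postpone all decisions. It stops almost surely, having drawn $T_i$ scores from version $i$. We require it to be valid only for independent streams with fixed parameters in $\Theta_0\cup\Theta_1$.

Let $I$ be an independent uniform index in $\{1,\dots,m\}$. Write
$$n^*(\theta)=n^*(\theta,\,m\mu|_{\Theta_0}),\qquad \ell=\log\frac{1+m\mu(\Theta_0)}{\alpha}.$$

**Theorem 3 (No gate is faster).** For every general gate valid at level $\alpha$, every Borel set $B\subseteq\Theta_1$ with $\mu(B)>0$, and every $x>0$,

$$\Pr\bigl(I\text{ is admitted and }T_I\le n^*(\theta_I)-x\ \big|\ \theta_I\in B\bigr)\ \le\ \alpha+\sqrt{\frac{\alpha}{m\mu(B)}}+\frac{C\ell}{x^2}.$$

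The proof separates the two terms of (1). The first is the cost of a single test. The second would be owed even by a gate required to be valid only under the known population $\mu$. To first order, worst-case validity therefore costs the larger of these two amounts and nothing more.

**Both kinds of error.** Suppose the probability of refusing any helpful version must also be at most $\beta\le1/2$. Run the gate of Section 4 together with its mirror image, which exchanges $\Theta_0$ and $\Theta_1$, has level $\beta$ and makes its own audits. End each exam when either test crosses. We call this the *two-sided gate*. For $\theta\in\Theta_0$, define $n^*(\theta)$ by the same exchange.

**Corollary 4 (Optimal sequential multiple testing).** Let $B\subseteq\Theta_1$ satisfy $m\mu(B)\ge1$, and put $\bar n=\mathbb E[n^*(\theta_I)\mid\theta_I\in B]$. Every general gate with family-wise error rates at most $\alpha$ and $\beta$ has

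$$\mathbb E[T_I\mid\theta_I\in B]\ \ge\ \bar n-C\bigl\{\sqrt\ell+(\beta+\sqrt\alpha)\,\ell\bigr\}.$$

The two-sided gate, with its audits counted, has

$$\mathbb E[T_I\mid\theta_I\in B]\ \le\ \bar n+C\bigl\{\sqrt\ell+\log\log(3m)\bigr\}.$$

The mirror statements hold for $B\subseteq\Theta_0$.

In particular, let $\alpha,\beta\to0$, with $m$ and $\mu$ allowed to vary. Suppose that both classes have mass at least $1/m$, and that $\log\log(3m)$ is negligible beside $\ell$ and its mirror image. Then the minimal expected total number of variants is

$$(1+o(1))\;m\int n^*(\theta)\,\mu(d\theta),$$

and the two-sided gate attains it.

The growth condition is mild. It holds if $m$ is any power of $1/\min(\alpha,\beta)$ and the two levels are polynomially related. If both classes contain polynomially many versions, it holds however slowly the levels vanish. Taking $\mu$ to be the empirical law of a given list of $m$ versions makes every helpful law in the list an allowed singleton $B$.

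**Capped exams.** An audit prolongs an exam whose decision is already made. The next result shows that something of this kind is needed. Let $D_2(\vartheta,u)=\log\int p_\vartheta^2/p_u$.

**Proposition 5 (The cost of a cap).** Let $\alpha\le1/20$, $m\ge2$ and $\mu=(1-1/m)\delta_u+(1/m)\delta_\theta$, with $u\in\Theta_0$ and $\theta\in\Theta_1$. Suppose a valid general gate never draws more than $N$ scores from a version, and $\Pr(I\text{ is admitted}\mid\theta_I=\theta)\ge1/2$. Then, for every $\vartheta\in\Theta_0$ with $D_2(\vartheta,u)<\infty$,

$$N\bigl\{\mathrm{KL}(\theta,\vartheta)+\tfrac12D_2(\vartheta,u)\bigr\}\ \ge\ \log\frac{\sqrt m}{\alpha}-C\sqrt{\log\frac m\alpha}.$$

Take unit-variance Gaussian scores with $\Theta_0=[-1,0]$, $u=-1$, $\theta=1$ and $m=\alpha^{-3}$, and write $L=\log(1/\alpha)$. To first order, Bonferroni needs $8L$ variants and $n^*=2L$. The choice $\vartheta=0$ shows that a cap must be at least $2.5L$. So the optimal mean length is strictly shorter than any workable maximal length.

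**Arbitrary bounded scores.** Finally, let scores lie in $[0,1]$, and call a law useless if its mean is at most $m_0\in(0,1)$. Let $K_{\inf}(P)$ be the infimum of $\mathrm{KL}(P\|Q)$ over useless $Q$. Assumption 1 is read with laws in place of parameters.

**Theorem 6 (Bounded scores).** There is a gate, valid for all laws and using at most one audit variant per exam in expectation, with the following property. Fix a law $P$ with mean above $m_0$ and a weakly closed set $\mathcal U$ of useless laws with $J=\inf_{U\in\mathcal U}\mathrm{KL}(P\|U)<\infty$. Put

$$n^\circ=\max\Bigl\{\frac{\log(1/\alpha)}{K_{\inf}(P)},\ \frac{\log(m/\alpha)}{J}\Bigr\}.$$

As $\alpha\to0$, uniformly in $m\ge2$:

*(a)* If version $t\le m$ has law $P$ and each earlier version has a fixed law in $\mathcal U\cup\{P\}$, then $\mathbb E\tau_t\le(1+o(1))\,n^\circ$.

*(b)* There is $U\in\mathcal U$ such that, under the population $(1-1/m)\delta_U+(1/m)\delta_P$, every valid general gate has
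$$\Pr\bigl(I\text{ is admitted and }T_I\le(1-\epsilon)n^\circ\mid I\text{ has law }P\bigr)\to0$$
for each $\epsilon>0$.

The gate knows neither $P$ nor $\mathcal U$. Protection of the whole registry is thus free to first order as long as $m\le\alpha^{\,1-J/K_{\inf}(P)}$.

## 6 Discussion, limitations and conclusion

**What the guarantee assumes.** The gate does not need identities, independence between exams or knowledge of the population. It does need a version to keep one score law throughout its exam and its audit.

**Limitations.** The factor $b_s$ is large at practical levels, so the results identify the optimum without supplying a tuned procedure. The constants depend on the separation between $\Theta_0$ and $\Theta_1$. Versions in neither set do not affect validity, but they may be counted as look-alikes. For them, the proof of Theorem 2 with the trivial count $R_t\le t-1$ still gives the Bonferroni bound. Theorem 3 concerns versions drawn from a population, since a gate could be tailored to one ordered list. Proposition 5 is only a lower bound, and we leave the exact capped cost open.

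**Conclusion.** The sample cost of multiplicity is set by how closely the true nulls resemble the candidate. A vanishing fraction of long exams is enough to measure that resemblance without giving up worst-case validity.

## Appendix A. Proofs

**Preliminaries.** Let $D$ be the diameter of $\Theta$ and $\eta$ the distance between $\Theta_0$ and $\Theta_1$. On $\Theta$, the Hessian of $\psi$ is bounded above and below. Hence $\mathrm{KL}$ is Lipschitz and $\mathrm{KL}(\theta,\vartheta)\le C\|\theta-\vartheta\|^2$. With $Y_n=\sum_{i\le n}\{X_i-\nabla\psi(\theta)\}$,

$$\log\frac{p_\vartheta^n}{p_\theta^n}=-n\,\mathrm{KL}(\theta,\vartheta)+(\vartheta-\theta)\cdot Y_n.\tag{5}$$

The function $\psi$ is smooth on a neighbourhood of $\Theta$. Chernoff's bound, applied to each coordinate, therefore gives

$$\Pr_\theta(\|Y_n\|\ge y)\le 2d\,e^{-cy^2/n}\qquad(0\le y\le n).\tag{6}$$

An estimate from $n$ scores satisfies $\|\nabla\psi(\hat\theta)-\nabla\psi(\theta)\|\le2\|Y_n\|/n$, so $\|\hat\theta-\theta\|\le C\|Y_n\|/n$. Thus (3) follows from (6) when $a$ is large enough.

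Define $\hat\theta_t$ for every version, audited or not, and call it *inaccurate* if $\|\hat\theta_t-\theta_t\|>1/s_t$. The number $V$ of inaccurate estimates satisfies

$$\mathbb EV\le\sum_{t\ge1}(\alpha/t)^4\le\alpha/4.\tag{7}$$

**Theorem 1.** Fix an epoch $s$ and a cell of its partition. Let $N_t$ count the exams $k\le t$ in this epoch with $\theta_k$ in this cell, and let $S_t$ count those among them that are audited.

Each coin is tossed after its version is chosen, and $e^{\pi_s/2}(1-\pi_s/2)\le1$. So $e^{\pi_sN_t/2}\,2^{-S_t}$ is a nonnegative supermartingale that starts at one. By Ville's inequality, except with probability $e^{-4s}/G_s$,

$$N_t\le\frac2{\pi_s}\,(S_t+4s+\log G_s)\qquad\text{for all }t.\tag{8}$$

Every epoch has $s\ge\log(1/\alpha)$. Summing over cells and epochs, (8) fails somewhere with probability at most $\alpha^4/(1-e^{-4})\le\alpha/4$. Let $\mathcal G$ be the event that (8) always holds and $V=0$. By (7), $\Pr(\mathcal G^c)\le\alpha/2$.

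Consider a useless version $t$, and let $N_t,S_t$ refer to its own epoch $s$ and cell. On $\mathcal G$, every earlier audited version of that epoch and cell has its estimate within $2/s$ of $\theta_t$. Hence $R_t(\theta_t)\ge S_{t-1}$. Since $N_t=N_{t-1}+1$, inequality (8) gives
$$N_t\le h_s\{1+R_t(\theta_t)\}.$$
Taking $\vartheta=\theta_t$ in (4), admission on $\mathcal G$ implies the event

$$F_t=\Bigl\{\theta_t\in\Theta_0,\ \ \sup_n\frac{M_n}{p_{\theta_t}^n}\ge\frac{b_sN_t}{h_s\alpha}\Bigr\}.$$

The threshold in $F_t$ is a function of $\theta_1,\dots,\theta_t$ alone. By Assumption 1 and Ville's inequality, the conditional probability of $F_t$ given these parameters is at most $\alpha h_s/(b_sN_t)$.

An epoch contains at most $e^s$ exams, and within one epoch and cell the ranks $N_t$ are distinct. Their reciprocals therefore sum to at most $1+s$ on every path. Hence

$$\sum_t\Pr(F_t)\le\sum_{s\ge1}\frac{\alpha\,G_sh_s(1+s)}{b_s}=\sum_{s\ge1}\frac{\alpha}{2s(s+1)}=\frac\alpha2 .$$

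Adding $\Pr(\mathcal G^c)$ proves the theorem. A futility rule can only remove admissions. ∎

**Theorem 2.** Write $\theta=\theta_t$, and let $Z$ be defined by (1) with $\nu=\nu_t$. We first show that, for all $n\ge1$ and $\vartheta\in\Theta_0$,

$$\{1+R_t(\vartheta)\}\,e^{-n\mathrm{KL}(\theta,\vartheta)}\le(1+V)\,e^{C\sqrt n}Z(n).\tag{9}$$

Divide the audits $k$ counted by $R_t(\vartheta)$ into three groups.

- At most $e^{\sqrt n+4/\eta}$ of them have $s_k\le\sqrt n+4/\eta$, because $k\le e^{s_k}$. Each contributes at most $e^{-nK_{\inf}(\theta)}$ to the left side of (9), as does the leading 1.
- At most $V$ of them are inaccurate, and each again contributes at most $e^{-nK_{\inf}(\theta)}$.
- Every other one has $\|\theta_k-\vartheta\|\le3/s_k<\min\{\eta,\,3/\sqrt n\}$. Thus $\theta_k\in\Theta_0$. By the Lipschitz property, it contributes at most $e^{C\sqrt n}e^{-n\mathrm{KL}(\theta,\theta_k)}$.

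Adding the three groups gives (9).

Since $\Theta$ is convex with nonempty interior, its points within $n^{-1/2}$ of $\theta$ have uniform measure at least $cn^{-d/2}$. Restricting the mixture to them and using (5) gives
$$M_n/p_\theta^n\ge cn^{-d/2}e^{-\|Y_n\|}.$$
Also by (5), $p_\vartheta^n/p_\theta^n\le e^{-n\mathrm{KL}(\theta,\vartheta)+D\|Y_n\|}$.

Put $x=n-n^*\ge0$, so that $Z(n)\le\alpha e^{-\kappa x}$ by (2). Combining these bounds with (9), rule (4) can fail at $n$ only if

$$\kappa x< C\sqrt n+\log b_{s_t}+C\|Y_n\|+\log(1+V).$$

Let $x_0=C'(1+\sqrt{n^*}+\log b_{s_t})$, with $C'$ a large constant. For $x\ge x_0$, the first two terms on the right sum to at most $\kappa x/3$. By (6), (7) and Markov's inequality,

$$\Pr(\tau_t>n)\le2d\,e^{-cx^2/(n^*+x)}+2e^{-\kappa x/3}.$$

This is a union bound, so it needs no independence between exams. Summing over $n\ge n^*+x_0$ gives $\mathbb E\tau_t\le n^*+x_0+C(1+\sqrt{n^*})$.

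Finally, $\log b_{s_t}\le C\log(1+s_t)$, and $n^*\ge\log(1/\alpha)/\bar\kappa\ge c$. Hence $x_0\le C\sqrt{n^*}+C\log\log(3t)$. ∎

The lower bounds rest on the following lemma. It holds for any dominated family of laws.

**Lemma 7 (Posterior error budget).** Suppose a general gate makes a false admission with probability at most $\alpha$ under the population $\mu$. Let $B$ be a set of helpful laws with $\mu(B)>0$, and let $z>0$. For $\theta\in B$, let $E_i(\theta)$ be an event determined by the gate's final record, jointly measurable with $\theta$. Suppose that on $E_i(\theta)$ version $i$ is admitted and

$$m\int_{\Theta_0}p_\vartheta^{T_i}\,\mu(d\vartheta)\ \ge\ \alpha z\,p_\theta^{T_i}.\tag{10}$$

Then
$$\Pr\bigl(E_I(\theta_I)\mid\theta_I\in B\bigr)\le\alpha+\sqrt{\frac{\alpha}{m\mu(B)}}+\frac1z .$$

*Proof.* The likelihood of the record is $\prod_ip_{\theta_i}^{T_i}$ times a factor free of the parameters. Given the record, the $\theta_i$ are therefore independent, with posterior laws $\mu_i(d\theta)\propto p_\theta^{T_i}\mu(d\theta)$. Put

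$$q_i=\mu_i(\Theta_0),\qquad W=\frac1{m\mu(B)}\sum_i\int_B\mathbf 1\{E_i(\theta)\}\,\mu_i(d\theta).$$

The probability to be bounded is $\mathbb EW$.

By (10), the posterior density of $\theta$ with respect to $\mu$ is at most $mq_i/(\alpha z)$ on $E_i(\theta)$. Integrating over $B$ and summing over $i$ gives $\sum_{i\text{ admitted}}q_i\ge\alpha zW$. The posterior probability of a false admission is thus

$$1-\prod_{i\text{ admitted}}(1-q_i)\ \ge\ F:=1-e^{-\alpha zW},$$

and so $\mathbb EF\le\alpha$.

The inequality $ye^{-y}\le1-e^{-y}$ gives $W\le WF+F/(\alpha z)$. The last term has expectation at most $1/z$.

Let $N_B$ be the number of versions in $B$. It is binomial, with mean $m\mu(B)$ and variance at most $m\mu(B)$. We have $W\le\mathbb E[N_B\mid\text{record}]/\{m\mu(B)\}$ and $0\le F\le1$. By the Cauchy–Schwarz inequality,

$$\mathbb E[WF]\le\frac{\mathbb E[N_BF]}{m\mu(B)}\le\mathbb EF+\frac{\sqrt{\operatorname{Var}(N_B)\,\mathbb EF^2}}{m\mu(B)}\le\alpha+\sqrt{\frac{\alpha}{m\mu(B)}}.\qquad∎$$

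**Theorem 3.** Put $n_\theta=n^*(\theta)-x$. Parameters with $n_\theta<0$ contribute nothing. Let $E_i(\theta)$ be the event that version $i$ is admitted, $T_i\le n_\theta$, and $\|Y_{T_i}\|\le\kappa x/(2D)$, where $Y$ is that version's sum centred under $\theta$.

Given $\theta_i=\theta$, Kolmogorov's maximal inequality and (2) give

$$\Pr\Bigl(\max_{j\le n_\theta}\|Y_j\|>\frac{\kappa x}{2D}\Bigr)\le\frac{C\ell}{x^2}.$$

It remains to bound the probability of $E_I(\theta_I)$. On $E_i(\theta)$, identity (5) gives

$$p_\vartheta^{T_i}\ge p_\theta^{T_i}\,e^{-n_\theta\mathrm{KL}(\theta,\vartheta)-\kappa x/2}\qquad(\vartheta\in\Theta_0).\tag{11}$$

By (2), $Z(n_\theta)\ge\alpha e^{\kappa x}$, so one of the two terms in (1) is at least $\alpha e^{\kappa x}/2$. Let $B'$ be the set of $\theta\in B$ for which the first term is, and put $z=e^{\kappa x/2}/2$.

For $\theta\in B'$, let $\vartheta$ attain $K_{\inf}(\theta)$. Then (11) gives $p_\vartheta^{T_i}\ge\alpha z\,p_\theta^{T_i}$ on $E_i(\theta)$. Fix the other parameters and replace $\theta_i=\theta$ by $\vartheta$. The event $E_i(\theta)$ becomes a false admission, and its probability is multiplied by at least $\alpha z$. Validity gives $\Pr(E_i(\theta)\mid\theta_i=\theta)\le1/z$.

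For $\theta\in B\setminus B'$, integrating (11) against $m\mu$ over $\Theta_0$ gives (10). Apply Lemma 7 with the events for $\theta\in B'$ replaced by the empty set.

The two cases together contribute at most $\alpha+\sqrt{\alpha/\{m\mu(B)\}}+2/z$. Since $\ell\ge\log2$, we have $2/z\le C\ell/x^2$. ∎

**Corollary 4.** A helpful version is refused with probability at most $\beta$, whatever the parameters. Theorem 3 and $m\mu(B)\ge1$ therefore give

$$\Pr\bigl(T_I\le n^*(\theta_I)-x\mid\theta_I\in B\bigr)\le\beta+2\sqrt\alpha+\min\{1,\,C\ell/x^2\}.$$

Integrating over $0<x\le\ell/\kappa$ bounds the conditional expectation of $(n^*(\theta_I)-T_I)_+$, which proves the lower bound.

The two-sided gate has the required error rates by Theorem 1, applied to each of its tests. Fix $t\le m$ and condition on $\theta_t=\theta\in\Theta_1$. Let $Z_t$ be (1) formed with the random measure $\nu_t$. Then $\mathbb EZ_t(n^*(\theta))\le\alpha$, and (2) gives

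$$n^*(\theta,\nu_t)\le n^*(\theta)+\frac1\kappa\log^+\frac{Z_t(n^*(\theta))}{\alpha}.$$

Hence $\mathbb E\,n^*(\theta,\nu_t)\le n^*(\theta)+1/\kappa$. Apply Theorem 2 given the parameters, use Jensen's inequality for the square root, and add the expected audit cost of at most $2\rho$. This proves the upper bound.

The statements for $\Theta_0$ follow by symmetry. For the last claim, take $B=\Theta_1$ and $B=\Theta_0$, and note that $\bar n\ge\ell/\bar\kappa$. ∎

**Proposition 5.** Put $h=\tfrac18\sqrt m\,e^{-ND_2(\vartheta,u)/2}$. Form $\mu'$ from $\mu$ by moving mass $h/m$ from $u$ to $\vartheta$.

Under $\mu$, the first $N$ scores of a version have density $f\ge p_u^N/2$. Under $\mu'$ they have density $f'=f+(h/m)(p_\vartheta^N-p_u^N)$. Thus

$$\chi^2(f'\|f)\le\frac{2h^2}{m^2}\,e^{ND_2(\vartheta,u)}=\frac1{32m}.$$

Condition on $I$ and on $\theta_I=\theta$. The two joint laws of the other $m-1$ capped streams have $\chi^2$ divergence at most $e^{1/32}-1$, and hence total variation distance below $0.1$. So under $\mu'$ the gate admits version $I$, within $N$ variants, with conditional probability at least $0.4$.

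Let $n'$ be the look-alike time of $\theta$ under $\mu'$. Apply Theorem 3 with $B=\{\theta\}$, noting that $\alpha+\sqrt\alpha<0.28$. It gives $N\ge n'-C\sqrt{\log(m/\alpha)}$.

By (1), $h\,e^{-n'\mathrm{KL}(\theta,\vartheta)}\le\alpha$. Taking logarithms and substituting the value of $h$ gives the claim. ∎

**Theorem 6.** We use two standard facts. Laws on $[0,1]$ form a weakly compact set, and $\mathrm{KL}$ is jointly lower semicontinuous under weak convergence (Posner, 1975).

*(a)* For $j\ge1$, transform each score independently in two steps. First round it at random to a neighbouring multiple of $2^{-j}$, preserving its expectation. Then, with probability $2^{-j}$, replace it by a draw from a fixed law on that grid with full support and mean $m_0$.

Write $Q^{(j)}$ for the image of a law $Q$. It has mean at most $m_0$ exactly when $Q$ does. All images lie in a compact multinomial family with probabilities bounded below, which is a model of the kind in Section 3.

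For every $j$, run the gate of Section 4 on the transformed scores, with level $2^{-j}\alpha$ and $\rho=2^{-j}$. Admit when any copy does. Theorem 1 and a union bound give validity, and the audit budgets sum to one.

Let $K_j$ be the value of $K_{\inf}$ for $P^{(j)}$ in the $j$th model, and let $J_j=\inf_{U\in\mathcal U}\mathrm{KL}(P^{(j)}\|U^{(j)})$. The look-alike time of copy $j$ is at most

$$\max\Bigl\{\frac{\log(2^{j+1}/\alpha)}{K_j},\ \frac{\log(2^{j+1}m/\alpha)}{J_j}\Bigr\}.$$

For fixed $j$, the remainder in Theorem 2 is $o(n^\circ)$, because $n^\circ\ge\log(m/\alpha)/J$.

Except with probability $2^{-j}$, the transformation moves a score by at most $2^{-j}$. Take weakly convergent subsequences of near-minimizers. Their limits are useless in the case of $K_j$, and lie in $\mathcal U$ in the case of $J_j$. Lower semicontinuity gives $\liminf K_j\ge K_{\inf}(P)$ and $\liminf J_j\ge J$. Letting $\alpha\to0$ and then $j\to\infty$ proves (a).

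*(b)* By compactness, some $U\in\mathcal U$ attains $J$ and some useless $Q^*$ attains $K_{\inf}(P)$. Let $n=(1-\epsilon)n^\circ$ with $0<\epsilon<1$. Take $Q=Q^*$ if the first term of $n^\circ$ is the larger, and $Q=U$ otherwise.

By the strong law of large numbers, with $P$-probability tending to one,

$$\max_{j\le n}\ \sum_{i\le j}\log\frac{dP}{dQ}(X_i)\le(1+\epsilon)\,n\,\mathrm{KL}(P\|Q)=(1-\epsilon^2)\,n^\circ\,\mathrm{KL}(P\|Q).$$

Restrict to admissions within $n$ variants whose observed log-likelihood ratio obeys this bound.

If $Q=Q^*$, the likelihood ratio of $Q$ to $P$ on this event is at least $\alpha^{1-\epsilon^2}$. The replacement argument of Theorem 3 bounds the event's probability by $\alpha^{\epsilon^2}$.

If $Q=U$, the ratio is at least $(\alpha/m)^{1-\epsilon^2}$. Then (10) holds with $z=\tfrac12(m/\alpha)^{\epsilon^2}$, and Lemma 7 bounds the probability by $\alpha+\sqrt\alpha+1/z$.

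Both bounds tend to zero uniformly in $m$. ∎
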